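\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}

\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A}
\newcommand{\J}{\mathcal J}
\newcommand{\LCB}{\mathrm{LCB}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{A Short Proof of the Simple Regret Bound for\\ Fused Gaussian Process Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-fidelity Bayesian optimization (MFBO) uses cheap approximations to help maximize an expensive objective. Lu, Aguilar Escamilla, Wang and Lin recently introduced the FGP-UCB algorithm and bounded its simple regret by the information gain of a near-optimal region. Their proof sums confidence widths over arbitrary sets of rounds, accounts for the spending at each fidelity, and counts the queries that miss the region. We replace these steps by a majority argument that finds one narrow confidence interval. Its only lemma is an elementary inequality for Gram determinants, which we prove. Under the conditions of the original proof, we obtain the full bound, with a smaller constant and with the exploration parameter evaluated at an earlier round. One of those conditions is that the confidence intervals cover the objective. We show by example that the theorem is false without it.
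\end{abstract}

\section{Introduction}\label{sec:intro}

Experiments and simulations in science and engineering are often too costly to repeat many times. Bayesian optimization chooses them one at a time with the help of a Gaussian Process (GP) surrogate, and its multi-fidelity version may also consult a cheaper, less accurate source. The main theoretical question is how close to optimal the returned design is once a budget $\Lambda$ has been spent.

\citet{lu2026} study this question for the Fused Gaussian Process Upper Confidence Bound (FGP-UCB) algorithm, which models the objective as a rescaled low-fidelity function plus a residual. Their main result (Theorem~3.3 there) bounds the simple regret by the information gain of the residual over a near-optimal region $\X_H$, in place of the whole domain $\X$. The proof begins with two potential lemmas, one for the scaling coefficients and one for GP variances, and combines them to bound the sum of squared widths over any set of high-fidelity rounds. It then estimates how much of the budget reaches the high fidelity. Finally, it applies the summed bound twice: on $\X$, to count the queries outside $\X_H$, and on $\X_H$, to average over the queries inside.

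However, the conclusion needs only one good query, and this paper finds that query directly. We restrict attention to the rounds that are affordable whichever fidelities are chosen, so no accounting of costs is needed. Almost all of these rounds are high-fidelity. Of the two sets $\X_H$ and $\X\setminus\X_H$, we take the one that receives the majority of these high-fidelity queries, without knowing which it is. A determinant inequality gives a query in that set whose interval is narrow, in terms of the information gain of that same set. A query with a narrow interval is near-optimal, so the set must have been $\X_H$. The same interval then bounds the regret.

We use the conditions listed in Appendix~C of \citet{lu2026} and none of the lemmas of that paper. Those conditions include simultaneous coverage of the confidence intervals. We keep coverage as a hypothesis, and we prove that it can be neither omitted nor deduced from the other conditions.

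Section~\ref{sec:survey} discusses earlier work. Section~\ref{sec:method} specifies the algorithm and states the theorem, Section~\ref{sec:example} treats the coverage condition, and Section~\ref{sec:conclusion} concludes. Complete proofs are in the Appendix.

\section{Literature Survey}\label{sec:survey}

\subsection{Multi-Fidelity Bayesian Optimization}
The autoregressive surrogate goes back to \citet{kennedy2000}. \citet{kandasamy2019} choose the fidelity by thresholding a posterior standard deviation, and bound simple regret through the information gain of a good subset of the domain. \citet{chen2026} give a cumulative regret bound for an autoregressive surrogate with a different gating rule. The closest work to ours is \citet{lu2026}, whose proof is the only one we know for FGP-UCB. We keep two of its ideas: the fidelity threshold limits the number of low-fidelity queries, and repeated sampling at one point shows that information gain absorbs a logarithmic term.

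\subsection{Determinant Bounds}
The relation between predictive variances and a determinant is standard; see \citet[Lemma~5.3]{srinivas2010} and \citet[Lemma~11]{abbasi2011}. Applying it to a subsequence underlies the elliptical potential count lemma (\citealp[Exercise~19.3]{lattimore2020}; \citealp{gales2022,flynn2024}). \citet{iwazaki2025a} uses that count to find a single query of small variance, and so bounds simple regret in the noise-free setting. Our Lemma~\ref{lem:gram} is this classical relation in product form, and we claim no novelty for it.

\subsection{Localization and Recommendation}
\citet{cai2021} bound the number of markedly suboptimal queries of GP-UCB. \citet{iwazaki2025b} combines their technique with information gain estimates near the maximizer. As in \citet{kandasamy2019} and \citet{lu2026}, queries inside and outside the good region receive separate estimates. The majority argument below needs only one. Reporting the point with the largest lower confidence bound, so that any one interval bounds the regret, is also a known device \citep[e.g.,][]{bogunovic2018}, and we use it as \citet{lu2026} do.

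\section{Methodology}\label{sec:method}

The model and algorithm in Sections~\ref{sec:problem}--\ref{sec:alg} are those of \citet{lu2026}.

\subsection{MFBO Problem Statement}\label{sec:problem}
Let $\X\subset[0,r]^d$ be compact and convex. The objective is
\[
f_H(x)=(x^T\rho^*)f_L(x)+f_\delta(x),\qquad \|\rho^*\|_2\le M_\rho,
\]
where $f_L$ and $f_\delta$ are independent centered GPs with kernels $k_L$ and $k_\delta$. A query at fidelity $m\in\{L,H\}$ costs $c_m$, with $0<c_L<c_H$, and returns $f_m(x)$ plus independent $N(0,\sigma_m^2)$ noise. An initial design, possibly empty, has a fixed cost $\Lambda_0$. Rounds $t=1,2,\dots$ then continue until the next query would exceed the budget $\Lambda$. If $x^*$ maximizes $f_H$ and $f^*=f_H(x^*)$, the simple regret of the output $x_{out}$ is
\[
S(\Lambda)=f^*-f_H(x_{out}).
\]

\subsection{Model Inference}
For a kernel $k$, a noise variance $\sigma^2$ and responses $Y$ at a sequence of points $P$, GP regression gives the mean and variance
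\begin{equation}\label{eq:gp}
k(x,P)\bigl(k(P,P)+\sigma^2I\bigr)^{-1}Y,
\qquad
k(x,x)-k(x,P)\bigl(k(P,P)+\sigma^2I\bigr)^{-1}k(P,x).
\end{equation}
Every model quantity indexed by $t$ uses the data collected before round $t$. Applying \eqref{eq:gp} to the low-fidelity data with $(k_L,\sigma_L^2)$ defines $\hat\mu_{L,t}$ and $\hat\sigma_{L,t}^2$.

Let $(X_H,Y_H)$ be the current high-fidelity data. Let $F_t$ have one row $\hat\mu_{L,t}(x)x^T$ for each entry $x$ of $X_H$, and put
\[
Q_t=k_\delta(X_H,X_H)+\sigma_H^2I,\qquad
A_t=F_t^TQ_t^{-1}F_t+\lambda I,\qquad
\hat\rho_t=A_t^{-1}F_t^TQ_t^{-1}Y_H .
\]
Applying \eqref{eq:gp} to the residuals $Y_H-F_t\hat\rho_t$ with $(k_\delta,\sigma_H^2)$ defines $\hat\mu_{\delta,t}$ and $\hat\sigma_{\delta,t}^2$. The fused prediction is $\hat\mu_{H,t}(x)=(x^T\hat\rho_t)\hat\mu_{L,t}(x)+\hat\mu_{\delta,t}(x)$.

\subsection{Fused Gaussian Process-based Upper Confidence Bound}\label{sec:alg}
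Fix $\delta\in(0,1)$, a threshold $\tau_L$ and an exploration schedule $(\beta_t)$. Writing $\|z\|_M^2=z^TMz$, define the confidence radius by
\begin{align*}
w_t(x)&=\alpha_t\|x\hat\mu_{L,t}(x)\|_{A_t^{-1}}+\sqrt{\beta_t}\,\hat\sigma_{\delta,t}(x),\\
\alpha_t&=\sqrt\lambda\,M_\rho+\sigma_H\sqrt{\log\det(A_t/\lambda)+2\log(1/\delta)} .
\end{align*}
In round $t$, FGP-UCB selects an exact maximizer
\[
x_t\in\argmax_{x\in\X}\ \bigl(\hat\mu_{H,t}(x)+w_t(x)\bigr).
\]
It queries $x_t$ at low fidelity if $\sqrt{\beta_t}\,\hat\sigma_{L,t}(x_t)>\tau_L$, and at high fidelity otherwise. We call the round \emph{low} or \emph{high} accordingly. The output is $x_{out}=x_{\hat t}$, where $\hat t$ maximizes
\[
\LCB_t=\hat\mu_{H,t}(x_t)-w_t(x_t)
\]
over the completed high rounds.

\subsection{Regret Analysis}
The near-optimal region is $\X_H=\{x\in\X:f^*-f_H(x)\le3\tau_L\}$. The maximum information gain of a nonempty set $\A\subseteq\X$ is
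\[
\Psi_n(\A)=\sup_P\ \tfrac12\log\det\bigl(I+\sigma_H^{-2}k_\delta(P,P)\bigr),
\]
where $P$ ranges over sequences of at most $n$ points of $\A$, with repetition allowed. Requiring exactly $n$ points gives the same value, since appending a point cannot decrease the determinant. Define $\Psi_n^L$ in the same way from $(k_L,\sigma_L^2)$. For a high round $t$, set
\[
z_t=x_t\hat\mu_{L,t}(x_t),\qquad V_t=\lambda I+\sum_{s<t,\ s\text{ high}}z_sz_s^T .
\]
The following conditions come from Appendix~C of \citet{lu2026}.
\begin{enumerate}[label=(A\arabic*)]
\item\label{a:basic} \emph{Parameters.} The kernels are fixed, with $k_L(x,x)\le1$ and $k_\delta(x,x)=1$. The constants $\sigma_L,\sigma_H,\lambda,\tau_L$ are positive, and $(\beta_t)$ is positive and nondecreasing.
\item\label{a:growth} \emph{Growth.} $\beta_n\Psi_n^L(\X)=o(n)$ and $\beta_n\Psi_n(\X)=o(n)$.
\item\label{a:link} \emph{Link stability.} There are constants $G,a_\rho,\kappa>0$ such that, with probability at least $1-\delta$, every high round satisfies $\|z_t\|_2\le G$, $\alpha_t^2\le a_\rho\beta_t$ and $A_t\succeq\kappa V_t$.
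\item\label{a:cover} \emph{Coverage.} With probability at least $1-\delta$, we have $|f_H(x)-\hat\mu_{H,t}(x)|\le w_t(x)$ for all $t$ and $x$.
\end{enumerate}
Let $\bar n_H=\lfloor\Lambda/c_H\rfloor$ and $\bar n_1=\lfloor\Lambda/c_L\rfloor$. The original growth conditions read $\beta_{\bar n_1}\Psi^L_{\bar n_1}(\X)=o(\bar n_1)$ and $\beta_{\bar n_1}\Psi_{\bar n_H}(\X)=o(\bar n_H)$. They imply \ref{a:growth}, because $\beta_{\bar n_H}\le\beta_{\bar n_1}$ and both indices run through all large integers.

\begin{theorem}[Simple Regret Bound for FGP-UCB]\label{thm:main}
Assume \ref{a:basic}--\ref{a:cover}, and let
\[
K>K_0:=2\bigl(\sigma_H^2+a_\rho d/\kappa\bigr).
\]
There is a deterministic finite $\Lambda_*$ for which the following holds with probability at least $1-2\delta$. For every $\Lambda\ge\Lambda_*$, FGP-UCB completes a high round and
\begin{equation}\label{eq:main}
S(\Lambda)\le\sqrt{\frac{16K\beta_{\bar n_H}\Psi_{\bar n_H}(\X_H)}{\bar n_H}}
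\le\sqrt{\frac{16K\beta_{\bar n_1}\Psi_{\bar n_H}(\X_H)}{\bar n_H}} .
\end{equation}
\end{theorem}

Appendix~\ref{app:main} contains the proof. The result compares with Theorem~3.3 of \citet{lu2026} as follows.
\begin{enumerate}
\item \textbf{Full Strength}: The right-hand bound in \eqref{eq:main} is the original one. It holds with the same probability and, as before, for all large budgets at once.
\item \textbf{Smaller Constant}: The original proof gives $K=(\sqrt{C_\rho}+\sqrt{C_\delta})^2$, where
\[
C_\rho\ge\frac{2a_\rho d}{\kappa}\Bigl(1+\frac{G^2}{\lambda}\Bigr),
\qquad
C_\delta=\frac{2}{\log(1+\sigma_H^{-2})}>2\sigma_H^2 .
\]
This value exceeds $K_0$, so Theorem~\ref{thm:main} includes it. The formula for $K_0$ involves neither $G$ nor $\lambda$.
\item \textbf{Earlier Exploration Parameter}: The first bound in \eqref{eq:main} has $\beta_{\bar n_H}$ in place of $\beta_{\bar n_1}$, and does not involve $c_L$.
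\end{enumerate}

\section{Necessity of the Coverage Condition}\label{sec:example}

\citet{lu2026} state the inequality in \ref{a:cover} as their Theorem~3.2. Their Appendix~B ends by naming terms that still have to be controlled to establish it, and their regret proof takes simultaneous coverage as one of its conditions. One might hope to remove this condition by choosing $\beta_t$ well. At the generality of the theorem, this is impossible.

\begin{proposition}\label{prop:cover}
Let $\delta<1/4$. Take $\X=[0,1]$, $k_L(x,x')=xx'$, $k_\delta\equiv1$, $\rho^*=M_\rho=1$ and no initial data, and let FGP-UCB select the leftmost maximizer. For any parameters as in \ref{a:basic}, condition \ref{a:link} holds surely, and \ref{a:growth} holds exactly when $\beta_n\log n=o(n)$. For every such schedule, every $K$ and every $\Lambda_*$, neither regret bound in \eqref{eq:main} holds for all $\Lambda\ge\Lambda_*$ with probability at least $1-2\delta$. In particular, \ref{a:cover} fails.
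\end{proposition}

The proof is in Appendix~\ref{app:cover}, and Theorem~\ref{thm:main} does not depend on it. The example is deliberately degenerate and does not rule out coverage for particular pairs of kernels.

\section{Conclusion}\label{sec:conclusion}

The simple regret bound for FGP-UCB follows from one determinant inequality and a majority argument. A single narrow interval both identifies the region that received most of the queries and certifies the output. It remains to determine which kernels and schedules satisfy link stability and coverage, since these are hypotheses of both proofs.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The following lemma is deterministic, so it applies to adaptively chosen points and subsets.

\begin{lemma}\label{lem:gram}
Let $k$ be a positive semidefinite kernel, let $\sigma>0$, and let $p_1,\dots,p_N$ be any points. Let $s_i^2$ be the variance \eqref{eq:gp} at $p_i$ given $p_1,\dots,p_{i-1}$. Then every $\J\subseteq\{1,\dots,N\}$ satisfies
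\[
\prod_{i\in\J}\bigl(1+s_i^2/\sigma^2\bigr)\le\det\bigl(I+\sigma^{-2}[k(p_i,p_j)]_{i,j\in\J}\bigr).
\]
\end{lemma}

\begin{proof}
Take vectors $g_1,\dots,g_N$ with Gram matrix $I+\sigma^{-2}[k(p_i,p_j)]$. By the formula for orthogonal projection, $1+s_i^2/\sigma^2$ is the squared distance from $g_i$ to $\operatorname{span}\{g_j:j<i\}$. By Gram--Schmidt, the determinant is the product over $i\in\J$ of the squared distances from $g_i$ to the smaller spaces $\operatorname{span}\{g_j:j<i,\ j\in\J\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The events in \ref{a:link} and \ref{a:cover} both occur with probability at least $1-2\delta$, and we assume that they do. Write $n=\bar n_H$ and $w_t=w_t(x_t)$. Each $o(\cdot)$ below is taken as $n\to\infty$ and has a deterministic bound. Thus ``for large $n$'' means $\Lambda\ge\Lambda_*$ for a deterministic $\Lambda_*$.

\paragraph{The majority set.}
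No query costs more than $c_H$, so the first $\lfloor(\Lambda-\Lambda_0)/c_H\rfloor=n-O(1)$ rounds are completed. We consider only these rounds, in which $t\le n$ and $\beta_t\le\beta_n$. If $\ell$ of them are low, the fidelity rule and Lemma~\ref{lem:gram} for $k_L$ give
\[
\Bigl(1+\frac{\tau_L^2}{\sigma_L^2\beta_n}\Bigr)^{\ell}\le e^{2\Psi_n^L(\X)} .
\]
Since $\beta_n\ge\beta_1>0$, we get $\ell=O(\beta_n\Psi_n^L(\X))=o(n)$. Let $\A$ be whichever of $\X_H$ and $\X\setminus\X_H$ is queried in more of the high rounds, with ties broken arbitrarily. Let $\J$ be the set of those rounds, and put $\Psi=\Psi_n(\A)$. Then $|\J|\ge(\frac12-o(1))n$.

\paragraph{One narrow interval.}
For $t\in\J$, put $u_t=z_t^TV_t^{-1}z_t$ and $v_t=\hat\sigma_{\delta,t}^2(x_t)/\sigma_H^2$. Condition \ref{a:link} and Cauchy--Schwarz give
\begin{equation}\label{eq:cs}
w_t^2\le\beta_n\Bigl(\sqrt{a_\rho u_t/\kappa}+\sigma_H\sqrt{v_t}\Bigr)^2
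\le\frac{K_0\beta_n}{2d}\,(u_t+dv_t).
\end{equation}
Lemma~\ref{lem:gram} for $k_\delta$ gives $\prod_{\J}(1+v_t)\le e^{2\Psi}$. Apply it also to the points $z_t$ with the kernel $z^Tz'$ and $\sigma^2=\lambda$. Here $s_t^2/\lambda=u_t$, by the identity $I-Z^T(ZZ^T+\lambda I)^{-1}Z=\lambda(Z^TZ+\lambda I)^{-1}$. The kernel matrix has rank at most $d$ and trace at most $nG^2$, so $\prod_{\J}(1+u_t)\le(1+nG^2/\lambda)^d$. As $1+u+dv\le(1+u)(1+v)^d$ for $u,v\ge0$, inequality \eqref{eq:cs} yields
\[
\prod_{t\in\J}\Bigl(1+\frac{2d\,w_t^2}{K_0\beta_n}\Bigr)
\le(1+nG^2/\lambda)^d\,e^{2d\Psi}
\le e^{(4+o(1))d\Psi}.
\]
The last step uses $e^{2\Psi}\ge1+n/\sigma_H^2$, which is the determinant for $n$ copies of one point of $\A$.

Fix the round $t\in\J$ with the smallest factor. That factor is at most $\exp\bigl((8+o(1))d\Psi/n\bigr)$, which equals $1+(8+o(1))d\Psi/n$ because $\Psi\le\Psi_n(\X)=o(n)$. Since $K>K_0$, for large $n$ we have
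\begin{equation}\label{eq:narrow}
2w_t\le\sqrt{\frac{16K\beta_n\Psi_n(\A)}{n}}\le3\tau_L,
\end{equation}
where the second inequality follows from \ref{a:growth}.

\paragraph{The recommendation.}
Coverage and the choice of $x_t$ give
\[
f^*\le\hat\mu_{H,t}(x^*)+w_t(x^*)\le\LCB_t+2w_t .
\]
Coverage also gives $f_H(x_t)\ge\LCB_t$ and $f_H(x_{out})\ge\LCB_{\hat t}\ge\LCB_t$. So both $x_t$ and $x_{out}$ have regret at most $2w_t$. By \eqref{eq:narrow}, the point $x_t\in\A$ lies in $\X_H$, which forces $\A=\X_H$. Now $S(\Lambda)\le2w_t$ and \eqref{eq:narrow} give the first inequality in \eqref{eq:main}. The second holds because $\beta_{\bar n_H}\le\beta_{\bar n_1}$.
\end{proof}

\section{Proof of Proposition~\ref{prop:cover}}\label{app:cover}

In this instance $f_L(x)=\xi x$ and $f_H(x)=\xi x^2+\eta$, where $\xi$ and $\eta$ are independent standard normal variables. Both kernels have rank one, and
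\[
\Psi_n^L(\X)=\tfrac12\log(1+n/\sigma_L^2),\qquad
\Psi_n(\X)=\tfrac12\log(1+n/\sigma_H^2).
\]
Hence \ref{a:growth} is equivalent to $\beta_n\log n=o(n)$. So are the original growth conditions, because $\bar n_1/\bar n_H\to c_H/c_L$.

Suppose that no low-fidelity query has been made before round $t$. Then $\hat\mu_{L,t}\equiv0$, and since $k_\delta$ is constant, so is $\hat\mu_{H,t}(x)+w_t(x)$ as a function of $x$. The algorithm therefore selects $x_t=0$. As $\hat\sigma_{L,t}(0)=0$, the round is high. By induction, every round queries $0$ at high fidelity.

It follows that $z_t=0$, $A_t=V_t=\lambda I$ and $\alpha_t=\alpha_1$ for all $t$. Thus \ref{a:link} holds surely with $G=\kappa=1$ and $a_\rho=\alpha_1^2/\beta_1$. Moreover, $x_{out}=0$ and $S(\Lambda)=\max\{\xi,0\}$ for every $\Lambda\ge c_H$. Both bounds in \eqref{eq:main} tend to zero, so on the event $\{\xi>0\}$ both are violated for all large $\Lambda$. This event has probability $1/2>2\delta$. By Theorem~\ref{thm:main}, condition \ref{a:cover} cannot hold. \qed

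\end{document}
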